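# Ensemble sampling without noise: thermalization by a fixed skew-symmetric interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

Skew-symmetric interactions between particles are used to accelerate Langevin samplers. In existing analyses, the injected noise causes the convergence and the interaction assists it. We show that the interaction can replace the noise. We study Hamiltonian particles whose momenta are never resampled. Instead, they are mixed at every step by one fixed rotation, chosen without knowledge of the target. The resulting dynamics is deterministic, invertible, volume preserving and energy conserving. We prove that, in the many-particle limit, it converges to the Gibbs distribution along a set of times of density one, from every initial law with finite energy and entropy. The potential may be non-convex and the dimension is arbitrary. Within our class of potentials, and for small integration times, this holds if and only if the target is not Gaussian. One scalar rescaling per step gives a noise-free sampler for any prescribed temperature. The limiting process has infinite memory. We analyze it through an exact H-theorem and a rigidity argument: an anharmonic particle can return Gaussian noise as Gaussian noise only when that noise is white.

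## 1. Introduction

Bayesian computation requires samples from a distribution $\pi_\beta\propto e^{-\beta U}$ on $\mathbb R^d$. Ensemble methods move $N$ particles together and let them interact. The basic theoretical question is what the interaction contributes.

Futami, Sato and Sugiyama (2020) studied this question for

$$dX_t=-(I+\alpha J)\nabla U^{\otimes N}(X_t)\,dt+\sqrt{2/\beta}\,dw_t,\qquad J=-J^\top, \tag{1}$$

where $U^{\otimes N}$ is the sum of the $N$ potentials. Their design was motivated by Stein variational gradient descent (SVGD; Liu & Wang, 2016), which is deterministic. Unlike SVGD, Eq.(1) preserves the product target for every $N$. They showed that the interaction does not decrease the spectral gap and expanded the gap for small $\alpha$. They left open the behavior at large $\alpha$ and the choice of $J$.

We consider the extreme case. After a change of time, $\alpha\to\infty$ removes both the noise and the descent term. Can a skew-symmetric interaction sample by itself?

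This is a form of the problem of approach to equilibrium in an isolated system. A flow $\dot z=-J\nabla H(z)$ preserves volume and energy, so the relative entropy of the full system never decreases. There is no spectral gap, and a logarithmic Sobolev inequality gives no decay. If the interaction were redrawn at every step, it would be another source of noise. If it is fixed, everything a particle emits is fed back to the ensemble, and the effective noise remembers the whole past.

We give a positive answer for a flow on phase space that alternates between two fixed skew-symmetric matrices.

**Contributions:**

1. We construct a noise-free ensemble sampler with a target-independent interaction, identify its many-particle limit, and prove an exact H-theorem for that limit (Theorems 1 and 2).
2. We prove convergence to the Gibbs distribution from initial laws arbitrarily far from equilibrium, for non-convex potentials (Theorem 3). We use no weak-coupling limit, no bath prepared in equilibrium, and no assumption of chaos or ergodicity.
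3. We show that the energy-conserving dynamics fails for every Gaussian target (Theorem 4). The convergence is therefore caused by the nonlinearity of the target itself.

**Notations:** $|\cdot|$ is the Euclidean norm, $W_2$ the 2-Wasserstein distance, $\mathrm{KL}$ the relative entropy and $S$ the differential entropy. For an integer interval $I$, we write $p_I=(p_k)_{k\in I}$. An $\mathbb R^d$-valued *Gaussian sequence with covariance $C$* has $d$ independent centered coordinates, each with covariance $C(k,l)$.

## 2. Preliminary

### 2.1. Assumptions and the Hamiltonian flow

**Assumption 1.** *(Smoothness) $U\in C^4(\mathbb R^d)$ and $\|\nabla^2U\|\le M$.*

**Assumption 2.** *(Convexity at infinity) There are $m,R_0>0$ such that $\nabla^2U(x)\succeq mI$ for $|x|\ge R_0$. We normalize $\min U=0$.*

**Assumption 3.** *(Initial condition) The law $\mu_0$ of $(x_0,p_0,r_0)\in\mathbb R^{3d}$ has finite second moments and finite differential entropy.*

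Inside the ball of radius $R_0$, the potential may have many wells.

Fix $\tau>0$ with $\tau^2M\le1/2$. Let $\Phi(x,p)=(y,q)$ be the time-$\tau$ flow of $\dot x=p$, $\dot p=-\nabla U(x)$. We call $p$ the *input* and $q$ the *output*. The map $\Phi$ is Lipschitz, preserves volume, and satisfies

$$U(y)+\tfrac12|q|^2=U(x)+\tfrac12|p|^2. \tag{2}$$

The endpoints determine the trajectory (Appendix A), so we may write $p=\mathsf p(x,y)$ and $q=\mathsf q(x,y)$. Volume preservation then reads

$$|\det\partial_y\mathsf p|=|\det\partial_x\mathsf q|. \tag{3}$$

### 2.2. Relative entropy

We use the chain rule, Pinsker's inequality, and the joint lower semicontinuity of KL under weak convergence. On a sequence space, KL is the supremum of its values on finite windows. If $Z$ is a centered real or complex Gaussian variable under $\nu$, the variational formula for KL gives

$$|\mathbb E_{\nu'}Z|^2\le2\,\mathrm{KL}(\nu'\|\nu)\,\mathbb E_\nu|Z|^2. \tag{4}$$

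## 3. Proposed ensemble sampling

### 3.1. Naive parallel-chain HMC

Hamiltonian Monte Carlo (HMC; Duane et al., 1987) draws $p_k\sim\mathcal N(0,\beta^{-1}I)$, computes $(x_{k+1},q_k)=\Phi(x_k,p_k)$, and discards $q_k$. We denote by $\nu^\beta$ the law of the stationary two-sided chain $(x_k)_{k\in\mathbb Z}$. Its marginal is $\pi_\beta$. Running $N$ independent chains consumes $dN$ new Gaussian numbers per step.

### 3.2. Proposed algorithm

We recycle the outputs instead. Particle $i$ carries a position $X^{(i)}$, a momentum $P^{(i)}$ and a spare momentum $R^{(i)}$. These triples are initially i.i.d. with law $\mu_0$. Independently, we draw **one** Haar-distributed matrix $O\in SO(2dN)$. The iteration is

$$(X^{(i)}_{k+1},Q^{(i)}_k)=\Phi(X^{(i)}_k,P^{(i)}_k),\qquad (P_{k+1},R_{k+1})=\lambda^N_k\,O\,(Q_k,R_k). \tag{5}$$

There are two versions.

* **Isolated version.** Take $\lambda_k^N=1$. With $\mathcal E=\mathbb E[U(x_0)+\frac12|p_0|^2+\frac12|r_0|^2]$, define $\beta$ by
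$$\mathbb E_{\pi_\beta}U+d/\beta=\mathcal E. \tag{6}$$
The left side decreases strictly from $\infty$ to $0$, so $\beta$ is unique.
* **Rescaled version.** Prescribe $\beta$, and choose $\lambda_k^N>0$ so that $|(P_{k+1},R_{k+1})|^2=2dN/\beta$.

The isolated version is the period map of

$$\dot z=-J(t)\nabla H(z),\qquad H=\sum_i\Big(U(X^{(i)})+\tfrac12|P^{(i)}|^2+\tfrac12|R^{(i)}|^2\Big).$$

Here $J(t)$ alternates between the canonical matrix on the pairs $(X^{(i)},P^{(i)})$ and a real skew-symmetric logarithm of $O^\top$ on the momenta. This is the interaction term of Eq.(1) for the augmented target, with the other terms removed.

## 4. Theoretical properties

Throughout this section, Assumptions 1 to 3 hold. Theorems 1 to 3 cover both versions.

### 4.1. The many-particle limit

Define a one-particle process recursively. Let $(x_0,p_0,r_0)\sim\mu_0$ and $(x_{k+1},q_k)=\Phi(x_k,p_k)$. Let $(p_k)_{k\ge1}$ and $(r_k)_{k\ge1}$ be Gaussian sequences with covariance $C$, independent of each other and of the initial data, where

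$$C^\circ(k,l)=\frac{\mathbb E[q_k\cdot q_l+r_k\cdot r_l]}{2d},\qquad C(k+1,l+1)=\lambda_k\lambda_lC^\circ(k,l)\quad(k,l\ge0). \tag{7}$$

We take $\lambda_k=1$ in the isolated version and $\lambda_k^{-2}=\beta C^\circ(k,k)$ in the rescaled version.

**Theorem 1.** *The particles can be coupled with i.i.d. copies $x^{(i)}$ of this process so that, for every $k$,*
$$\frac1N\sum_{i=1}^N|X^{(i)}_k-x^{(i)}_k|^2\to0\quad\text{in probability as }N\to\infty.$$
*In particular, $\hat\mu^N_k=\frac1N\sum_i\delta_{X_k^{(i)}}$ converges to $\mathrm{law}(x_k)$ in $W_2$, in probability.*

The proof, in Appendix B, is a standard conditioning argument. The rotation makes the inputs Gaussian, but it preserves all their correlations in time. The limit is therefore not a Markov chain.

### 4.2. An H-theorem

Let $G^\circ$ be the law of a Gaussian sequence with covariance $C^\circ$. Let $\sigma_k^2$ be the conditional variance of one coordinate of $p_k$ given $p_1,\dots,p_{k-1}$. Put

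$$\Delta=\mathrm{KL}\big(\mu_0\,\|\,\pi_\beta\otimes\mathcal N(0,\beta^{-1}I_{2d})\big)<\infty,\qquad \psi(t)=t-1-\log t.$$

**Theorem 2.** *For every $k\ge1$, with $I=[0,k)$,*
$$\mathrm{KL}\big(\mathrm{law}(x_k,q_I,r_I)\,\|\,\pi_\beta\otimes G_I^\circ\otimes G_I^\circ\big)+d\big[\beta C(k,k)-1-\log(\beta\sigma_k^2)\big]+d\sum_{j<k}\psi(\lambda_j^{-2})=\Delta. \tag{8}$$
*All three terms are nonnegative. In particular, $\lambda_k\to1$ and $\sigma_k^2\ge\sigma_*^2:=\beta^{-1}e^{-1-\Delta/d}$.*

The proof is in Appendix C. The entire output history, however long, stays within relative entropy $\Delta$ of a Gaussian law.

### 4.3. Convergence to the target

The following is the main result.

**Theorem 3.** *Suppose that $U$ is not a quadratic polynomial. There is $\tau_0>0$, depending only on $U$, such that for every $\tau\in(0,\tau_0]$ and every $\mu_0$ there is a set $\mathcal K\subset\mathbb N$ of density one with*
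$$\lim_{k\to\infty,\ k\in\mathcal K}\ \lim_{N\to\infty}W_2(\hat\mu_k^N,\pi_\beta)=0.$$
*The inner limit is in probability. Along $\mathcal K$, the finite-dimensional laws of $(x_{k+j})_j$ converge to those of the stationary HMC chain $\nu^\beta$.*

Thus a particle eventually behaves as if it received independent Gaussian momenta at the correct temperature.

**Outline of the proof:** We study the limit points of the process as $k\to\infty$.

*Two Gaussian descriptions (Appendix D).* The finite budget $\Delta$ is spread over infinitely many steps. In a typical limit, the path is therefore driven by Gaussian inputs when read forward, and by Gaussian outputs when read backward.

*The noise is nondegenerate (Appendix E).* The limiting covariance might be arbitrarily small at some frequencies, which would make a comparison of the two descriptions vacuous. We exclude this by a change of measure. Through the nonlinearity, inputs at other frequencies produce an output at any chosen frequency, at bounded entropy cost per step. By Eq.(4), the output must already fluctuate at that frequency.

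*The noise is white (Appendix F).* We now have two formulas for the law of a finite piece of the path given the rest. Equating them gives a conserved quadratic expression in the inputs and outputs. For a non-quadratic potential, its quadratic part must be the energy.

### 4.4. Comparison with independent particles and Gaussian targets

If $O$ is replaced by the identity in the isolated version, each particle keeps its own energy, so convergence fails in general. The interaction is necessary. So is the hypothesis on $U$.

**Theorem 4.** *Let $U$ be quadratic and $\tau^2M\le1/2$. There is a Gaussian $\mu_0$ for which, in the isolated version, $W_2(\mathrm{law}(x_k),\pi_\beta)$ does not tend to zero along any set of density one.*

The proof is in Appendix G.

## 5. Related work

### 5.1. Comparison with other samplers

Skew-symmetric drifts were analyzed by Hwang et al. (2005) and optimized for Gaussian targets by Lelièvre et al. (2013). Coupling replicas in this way goes back to Ohzeki & Ichiki (2015), and Ghimenti & van Wijland (2022) studied it by dynamical mean-field theory. These works, Futami et al. (2020), and the recent Stratonovich perturbations of Louis et al. (2026) all keep the Brownian noise.

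SVGD is deterministic but dissipative. Deterministic samplers that preserve a target measure include the demons of Creutz (1983), which our spare momenta resemble, and the constructions of Murray & Elliott (2012) and Xu et al. (2023). For such methods invariance is proved, while ergodicity is typically assumed or tested numerically. It can fail, as for the Nosé–Hoover oscillator (Legoll et al., 2007). Theorem 3 proves convergence in the many-particle limit without addressing ergodicity at finite $N$.

### 5.2. Comparison with work on approach to equilibrium

The model of Kac (1956) draws a new rotation at each collision. Ford et al. (1965) and Jakšić & Pillet (1998) couple a small system to a reservoir that starts in equilibrium. Lanford (1975) and Deng et al. (2024) take a low-density limit. Dolgopyat & Liverani (2011) take a weak-coupling limit of uniformly chaotic subsystems. In our setting, the whole system starts out of equilibrium, the coupling stays of order one, and a single particle may be integrable.

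The closest setting we know is that of Cugliandolo et al. (2017). They studied the mean-field equations of an isolated disordered Hamiltonian system by numerical and non-rigorous analytical methods. We know of no earlier proof of thermalization for a conservative mean-field equation with memory such as Eq.(7).

Several of our tools are borrowed. Self-consistent Gaussian noise is familiar from Sompolinsky et al. (1988). Theorem 1 uses the conditioning method of Bolthausen (2014), in its Haar form (Rangan et al., 2019). Lemma 1 is a standard HMC estimate (cf. Bou-Rabee et al., 2020). Identifying limit states through vanishing entropy production follows Holley (1971) and Fritz et al. (1994), whose dynamics are stochastic. The new steps are Eq.(8) and the arguments of Appendices E and F.

## 6. Conclusion

A fixed, target-independent skew-symmetric interaction can take over the role of the noise in an ensemble sampler. The interaction makes the recycled momenta Gaussian, and the anharmonicity of the target makes them independent in time.

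The result is qualitative. It takes $N\to\infty$ first, uses the exact Hamiltonian flow, and gives no rate, so it does not assert a computational speed-up. It remains open to obtain rates, to remove the exceptional times and the spare momenta, and to replace the two alternating matrices by one constant matrix.

## References

Bolthausen, E. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Commun. Math. Phys.*, 2014.

Bou-Rabee, N., Eberle, A., and Zimmer, R. Coupling and convergence for Hamiltonian Monte Carlo. *Ann. Appl. Probab.*, 2020.

Creutz, M. Microcanonical Monte Carlo simulation. *Phys. Rev. Lett.*, 1983.

Cugliandolo, L. F., Lozano, G. S., and Nessi, N. Non equilibrium dynamics of isolated disordered systems: the classical Hamiltonian p-spin model. *J. Stat. Mech.*, 2017.

Deng, Y., Hani, Z., and Ma, X. Long time derivation of the Boltzmann equation from hard sphere dynamics. arXiv:2408.07818, 2024.

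Dolgopyat, D. and Liverani, C. Energy transfer in a fast-slow Hamiltonian system. *Commun. Math. Phys.*, 2011.

Duane, S., Kennedy, A. D., Pendleton, B. J., and Roweth, D. Hybrid Monte Carlo. *Phys. Lett. B*, 1987.

Ford, G. W., Kac, M., and Mazur, P. Statistical mechanics of assemblies of coupled oscillators. *J. Math. Phys.*, 1965.

Fritz, J., Funaki, T., and Lebowitz, J. L. Stationary states of random Hamiltonian systems. *Probab. Theory Relat. Fields*, 1994.

Futami, F., Sato, I., and Sugiyama, M. Accelerating the diffusion-based ensemble sampling by non-reversible dynamics. *ICML*, 2020.

Ghimenti, F. and van Wijland, F. Accelerating, to some extent, the p-spin dynamics. arXiv:2204.14055, 2022.

Holley, R. Free energy in a Markovian model of a lattice spin system. *Commun. Math. Phys.*, 1971.

Hwang, C.-R., Hwang-Ma, S.-Y., and Sheu, S.-J. Accelerating diffusions. *Ann. Appl. Probab.*, 2005.

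Jakšić, V. and Pillet, C.-A. Ergodic properties of classical dissipative systems I. *Acta Math.*, 1998.

Kac, M. Foundations of kinetic theory. *Third Berkeley Symposium*, 1956.

Lanford, O. E. Time evolution of large classical systems. *Lecture Notes in Physics* 38, 1975.

Legoll, F., Luskin, M., and Moeckel, R. Non-ergodicity of the Nosé–Hoover thermostatted harmonic oscillator. *Arch. Ration. Mech. Anal.*, 2007.

Lelièvre, T., Nier, F., and Pavliotis, G. A. Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion. *J. Stat. Phys.*, 2013.

Liu, Q. and Wang, D. Stein variational gradient descent. *NeurIPS*, 2016.

Louis, G., Pavliotis, G. A., and Vilmart, G. Reversible Stratonovich perturbations for accelerating convergence to equilibrium of Langevin dynamics. arXiv:2610.03191, 2026.

Murray, I. and Elliott, L. T. Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187, 2012.

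Ohzeki, M. and Ichiki, A. Langevin dynamics neglecting detailed balance condition. *Phys. Rev. E*, 2015.

Rangan, S., Schniter, P., and Fletcher, A. K. Vector approximate message passing. *IEEE Trans. Inf. Theory*, 2019.

Sompolinsky, H., Crisanti, A., and Sommers, H. J. Chaos in random neural networks. *Phys. Rev. Lett.*, 1988.

Xu, Z., Chen, N., and Campbell, T. MixFlows: principled variational inference via mixed flows. *ICML*, 2023.

## A. Properties of the flow

Rescale time to $[0,1]$. A trajectory from $x$ to $y$ solves $\gamma''=-\tau^2\nabla U(\gamma)$ with $\gamma(0)=x$ and $\gamma(1)=y$. The integral form of this problem is a contraction with constant $\tau^2M/8$. Hence $\gamma$ is unique. By the implicit function theorem, it is $C^3$ in $(x,y,\tau^2)$, including at $\tau=0$, where it is the straight segment. Moreover,

$$\mathsf p=\frac{y-x}\tau+\tau A_\tau,\quad \mathsf q=\frac{y-x}\tau-\tau B_\tau,\quad A_\tau=\int_0^1(1-s)\nabla U(\gamma(s))\,ds,\quad B_\tau=\int_0^1s\nabla U(\gamma(s))\,ds. \tag{9}$$

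### A.1. Stability

**Lemma 1.** *There are $x_*\in\mathbb R^d$ and $c_1>0$ such that the following holds for all small $\tau$. Put $\rho=1-m\tau^2/4$, $p_*=\mathsf p(x_*,x_*)$ and $q_*=\mathsf q(x_*,x_*)$. If $(y,q)=\Phi(x,p)$ and $(y',q')=\Phi(x',p')$, then*

(a) $|q-q'|\le2\tau M|x-x'|+2|p-p'|$;

(b) $|y-y'|\le\rho|x-x'|+2\tau|p-p'|+c_1$;

(c) $|y-x_*|\le\rho|x-x_*|+2\tau|p-p_*|$.

*Proof.* The integral equation of the flow and $\tau^2M\le1/2$ give (a), as well as $|y-y'|\le2|x-x'|+2\tau|p-p'|$. It therefore suffices to prove (b) and (c) for equal inputs.

Put $\ell=8R_0(M+m)/m$. A segment meets the ball of radius $R_0$ in length at most $2R_0$. Hence

$$(a-b)\cdot(\nabla U(a)-\nabla U(b))\ge\tfrac34m|a-b|^2 \tag{10}$$

whenever $|a-b|\ge\ell$. If $|b|\ge R_0+\ell$, then Eq.(10) holds for every $a$, because a shorter segment misses the ball.

Let $\eta_t$, $0\le t\le\tau$, be the difference of two trajectories with the same input. Let $f_t$ be the difference of their gradients. Then

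$$|\eta_t-\eta_0|\le\tau^2M|\eta_0|,\qquad |f_t|\le2M|\eta_0|,\qquad \eta_\tau=\eta_0-\int_0^\tau(\tau-t)f_t\,dt.$$

If Eq.(10) applies at all times, then for small $\tau$,

$$|\eta_\tau|^2\le\big(1-\tfrac34m\tau^2+O(\tau^4M^2)\big)|\eta_0|^2\le\rho^2|\eta_0|^2.$$

This is the case when $|\eta_0|\ge2\ell$, which proves (b) with $c_1=4\ell$. Choose $|x_*|=R_0+\ell+1$. For small $\tau$, the trajectory from $x_*$ to itself stays within distance one of $x_*$. So Eq.(10) applies again, which proves (c). ∎

By (a) and (c), a path started at $x_*$ satisfies

$$\sum_{k\ge0}|q_k-q_*|\le c_0\sum_{k\ge0}|p_k-p_*|,\qquad c_0=2+16M/m. \tag{11}$$

The constant $c_0$ does not depend on $\tau$. Put $\varepsilon_0=\min\{(2+2c_0)^{-1},(4\sqrt d)^{-1}\}$.

### A.2. Nonlinearity

**Lemma 2.** *Suppose that $U$ is not quadratic. There are unit vectors $v,u$ such that, with $D=(v\cdot\nabla_x)(v\cdot\nabla_y)$, the following holds for all small $\tau$.*

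(a) *$|D\mathsf p|\ne|D\mathsf q|$ at some point $(x,y)$.*

(b) *The function $\mathsf q(x,y)\cdot\mathsf q(y,z)-\mathsf p(x,y)\cdot\mathsf p(y,z)$ is not annihilated by $(v\cdot\nabla_x)(v\cdot\nabla_y)(v\cdot\nabla_z)$.*

(c) *If $a,a'\in\mathbb C^d$ and $a\cdot D\mathsf p\equiv a'\cdot D\mathsf q$, then $|u\cdot a|+|u\cdot a'|\le\varepsilon_0(|a|+|a'|)$.*

*Proof.* Choose $v$ with $\partial_v^3U\not\equiv0$, and put $g=\nabla\partial_v^2U$. The function $|g|$ is not constant. Otherwise the bounded function $\partial_v^2U$ would grow linearly along its gradient flow. So there are a point $c$ and a direction $w$ with $g(c)\cdot\partial_wg(c)\ne0$. Let $u$ be the unit vector along $\partial_wg(c)$.

By Eq.(9), $D\mathsf p/\tau\to DA_0$ and $D\mathsf q/\tau\to-DB_0$ as $\tau\to0$. Here

$$DA_0=\int_0^1s(1-s)^2g(x+s(y-x))\,ds,\qquad DB_0=\int_0^1s^2(1-s)g(x+s(y-x))\,ds.$$

At $(x,y)=(c-tw,c+tw)$,

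$$DA_0=\frac{g(c)}{12}-\frac{t\,\partial_wg(c)}{60}+o(t),\qquad DB_0=\frac{g(c)}{12}+\frac{t\,\partial_wg(c)}{60}+o(t). \tag{12}$$

These vectors have different norms for some small $t$. This proves (a).

By Eq.(9), the derivative in (b) converges to $\varphi(y,z)-\varphi(x,y)$, where

$$\varphi(x,y)=\int_0^1s(1-s)\,\partial_v^3U(x+s(y-x))\,ds.$$

Suppose that this limit vanishes identically. Since $\varphi$ is symmetric, $\varphi(x,x)=\varphi(x,y)=\varphi(y,y)$. Then $\partial_v^3U$ is a nonzero constant, contrary to Assumption 1. This proves (b).

If (c) fails along a sequence $\tau\to0$, normalize $(a,a')$ and pass to a subsequence. The limit satisfies $a\cdot DA_0\equiv-a'\cdot DB_0$ and $|u\cdot a|+|u\cdot a'|>0$. Setting $x=y$ gives $(a+a')\cdot g\equiv0$, and differentiating gives $(a+a')\cdot u=0$. The first-order terms in Eq.(12) give $(a-a')\cdot u=0$. This is a contradiction. ∎

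In Theorem 3, we choose $\tau_0$ so that Lemmas 1 and 2 hold for all $\tau\le\tau_0$.

## B. Proof of Theorem 1

For $I=[i,j)$, the map

$$(x_i,p_I)\longmapsto(x_j,q_I) \tag{13}$$

is a volume-preserving bijection, because it is a composition of copies of $\Phi$. Suppose that $C$ is positive definite on $[1,k-1]$. Then $(q_{[0,k)},r_{[0,k)})$ has a density, so $C^\circ$ is positive definite on $[0,k)$. By induction, Eq.(7) is well defined and all its finite covariance matrices are positive definite.

Put $n=2dN$. Apply the Gram–Schmidt procedure to the outgoing vectors, so that

$$(Q_k,R_k)=\sqrt n\sum_{j\le k}H^N_{kj}e_j$$

with $e_j$ orthonormal. The vector $e_k$ is determined by the initial data and $Oe_0,\dots,Oe_{k-1}$. By invariance of Haar measure, given these variables, $Oe_k$ is uniform on the unit sphere orthogonal to $Oe_0,\dots,Oe_{k-1}$, as long as $k\le n-2$.

We may therefore realize $(Oe_j)$ as the orthonormalization of i.i.d. standard Gaussian vectors $g_j\in\mathbb R^n$, independent of the initial data. For fixed $j$, we have $n^{-1}|\sqrt n\,Oe_j-g_j|^2\to0$ in probability.

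Let $H^\circ$ be the Cholesky factor of $C^\circ$. Build the i.i.d. copies from the same initial data as the particles, with momenta $\lambda_k\sum_{j\le k}H^\circ_{kj}g_j$ at time $k+1$.

Suppose that the two systems have vanishing mean-square distance up to time $k$. Since $\Phi$ is Lipschitz, so do their outputs up to time $k$ and their positions at time $k+1$. By the law of large numbers, the Gram matrix of the outgoing vectors, divided by $n$, converges to $C^\circ$. Hence $H^N_{kj}\to H^\circ_{kj}$ and $\lambda^N_k\to\lambda_k$. The momenta at time $k+1$ then also have vanishing mean-square distance. Induction completes the proof. ∎

## C. Proof of Theorem 2

Let $Z_\beta=\int e^{-\beta U}$. By the definition of $C^\circ$, the cross-entropy of $(q_I,r_I)$ with respect to $G^\circ_I\otimes G^\circ_I$ is exactly $2S(G_I^\circ)$. Using Eq.(13), for any $I=[i,j)\subset[0,\infty)$ we obtain

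$$\mathrm{KL}\big(\mathrm{law}(x_j,q_I,r_I)\,\|\,\pi_\beta\otimes G_I^\circ\otimes G_I^\circ\big)=-S(x_i,p_I,r_I)+\beta\,\mathbb EU(x_j)+\log Z_\beta+2S(G_I^\circ). \tag{14}$$

By Eq.(7),

$$S(G_I^\circ)=S(p_{I+1})-d\sum_{l\in I}\log\lambda_l. \tag{15}$$

Take $I=[0,k)$. Independence gives $S(x_0,p_I,r_I)=S(\mu_0)+2S(p_{[1,k)})$. Also,

$$2S(p_{[1,k]})-2S(p_{[1,k)})=d\log(2\pi e\sigma_k^2).$$

In both versions, Eqs.(2) and (7) give the energy balance

$$\mathbb EU(x_k)+d\,C(k,k)=\mathcal E+\frac d\beta\sum_{j<k}(1-\lambda_j^{-2}). \tag{16}$$

Finally, $\Delta=-S(\mu_0)+\beta\mathcal E+\log Z_\beta+d\log(2\pi/\beta)$. Substituting these identities into Eq.(14) gives Eq.(8). Nonnegativity follows from $\sigma_k^2\le C(k,k)$ and $\psi\ge0$. ∎

## D. Late-time limits

In Appendices D to F, $U$ is not quadratic and $\tau\le\tau_0$.

In both versions, $C(k,k)\le\bar c:=\max\{\mathcal E/d,1/\beta\}$. By Lemma 1(c), $|x_k|$ is at most a fixed square-integrable variable plus a variable that is bounded in $L^4$ uniformly in $k$. Hence the variables $|x_k|^2$ are uniformly integrable.

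Let $\nu_k$ be the law of $(x_{k+j})_{j\in\mathbb Z}$, with $x_j=x_0$ for $j<0$. Let $\Omega$ be the set of weak limit points of $\nu_k$ as $k\to\infty$. It is compact and invariant under the time shift $\vartheta$.

For $\nu\in\Omega$, we again write $x_k$ for the coordinates, and put $p_k=\mathsf p(x_k,x_{k+1})$ and $q_k=\mathsf q(x_k,x_{k+1})$. All second moments are bounded uniformly in $k$ and $\nu$. The sequence $p$ is Gaussian. From now on, $C$ denotes its covariance, $G$ its law, and $G'$ the law of $(p_{k+1})_k$.

**Lemma 3.** *There is $\Delta'<\infty$ such that, for every $\nu\in\Omega$ and every $I=[i,j)$,*
$$\mathrm{KL}\big(\mathrm{law}(x_i,p_I)\,\|\,\pi_\beta\otimes G_I\big)\le\Delta',\quad \mathrm{KL}\big(\mathrm{law}(x_j,q_I)\,\|\,\pi_\beta\otimes G'_I\big)\le\Delta,\quad \mathrm{KL}(G_I\|G_I')\le\Delta. \tag{17}$$
*Each coordinate of $p_k$ has conditional variance at least $\sigma_*^2$ given $p_{<k}$.*

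*Proof.* Work first with the process of Eq.(7) and $i\ge1$. By Theorem 2, the left side of Eq.(14) is at most $\Delta$. Since $r_I$ has the law of $p_I$ and $\lambda_k\to1$, lower semicontinuity gives the last two bounds.

The variable $r_I$ is independent of $(x_i,p_I)$. So the first divergence in Eq.(17) equals the left side of Eq.(14) plus

$$2S(p_I)-2S(G^\circ_I)+\beta\,\mathbb E[U(x_i)-U(x_j)].$$

We have

$$S(p_I)-S(p_{I+1})=S(p_i\mid p_{(i,j)})-S(p_j\mid p_{(i,j)})\le\tfrac d2\log(\bar c/\sigma_*^2).$$

Use Eq.(15), and translate $I$ to infinity with its length fixed. This gives the first bound. The variance bound passes to the limit for each finite conditioning set, and hence holds for the whole past. ∎

In particular, $\mathrm{law}(q)\ll G'$ and $G\ll G'$ on the full sequence space. The third bound in Eq.(17) is the only purpose of the spare momenta.

Fix a shift-invariant probability measure $\Lambda$ on $\Omega$. We will show that $\Lambda$ is the point mass at $\nu^\beta$.

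**Lemma 4.** *For $\Lambda$-almost every $\nu$ and every $k$, the following hold almost surely.*

(a) *Given $x_{\le k}$, the sequence $p_{\ge k}$ has law $G(\cdot\mid p_{<k})$.*

(b) *Given $x_{\ge k}$, the sequence $q_{<k}$ has law $G'(\cdot\mid q_{\ge k})$.*

(c) *Given $q_{<k}$, the sequence $q_{\ge k}$ has law $G'(\cdot\mid q_{<k})$.*

(d) *$G(\cdot\mid p_{<k})=G'(\cdot\mid p_{<k})$.*

*Proof.* Define

$$a_t(\nu)=\mathbb E_\nu\,\mathrm{KL}\big(\mathrm{law}(p_0\mid x_{[-t,0]})\,\|\,G(p_0\in\cdot\mid p_{[-t,0)})\big).$$

The variables $(x_0,p_{[0,t)})$ and $x_{[0,t]}$ determine each other. The chain rule and the first bound in Eq.(17) therefore give $\sum_{t\ge0}a_t(\vartheta^t\nu)\le\Delta'$. Integrating against $\Lambda$ gives $\sum_t\int a_t\,d\Lambda<\infty$. Thus $a_t(\nu)\to0$ for almost every $\nu$.

Pinsker's inequality and martingale convergence now give $\mathrm{law}(p_0\mid x_{\le0})=G(p_0\in\cdot\mid p_{<0})$. By invariance of $\Lambda$, this holds at every time. Iterating it proves (a).

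For (b), apply the same argument to the second bound, revealing $x_j,q_{j-1},q_{j-2},\dots$ in that order. Here $(x_j,q_{[i,j)})$ and $x_{[i,j]}$ determine each other. For (c), drop $x_j$ from the second bound and reveal the outputs in increasing order. For (d), use the third bound. In these three cases, martingale convergence under $G'$ transfers by absolute continuity. ∎

## E. The limiting noise is nondegenerate

**Lemma 5.** *If $\nu\in\Omega$ satisfies the conclusions of Lemma 4, then $C\succeq cI$ on finitely supported sequences, for some $c>0$.*

*Proof.* **Step 1: a stationary component.** Let $\xi_l$ be the normalized innovation of $p_l$ given $p_{<l}$. Let $H(k,l)$, for $l\le k$, be the coefficient of $\xi_l$ in $p_k$. These coefficients form the Cholesky factors of the conditional covariances given the past. Lemma 4(d) implies $H(k+1,l+1)=H(k,l)=:h_{k-l}$. Thus

$$p=h*\xi+s,\qquad \sum_jh_j^2\le\bar c,$$

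where $s$ is measurable with respect to the remote past and is independent of $\xi$. It suffices to bound $f(\omega)=|\sum_jh_je^{ij\omega}|^2$ from below almost everywhere.

The law $G'$ has the same decomposition with the same $h$. By Lemma 4(c) and absolute continuity, under $\nu$ we have

$$q=h*\xi'+s', \tag{18}$$

where the $\xi'_k$ are i.i.d. standard Gaussian vectors and $s'$ is a function of $q_{<0}$.

**Step 2: a nonlinear response.** A *pattern* is a triple $\delta=(\delta_0,\delta_1,\delta_2)\in\mathbb R^{3d}$, extended by zero. Start a deterministic path at $x_*$ with inputs $p_*+\delta_k$, and put

$$F_\omega(\delta)=\sum_{k\ge0}e^{i\omega k}\,u\cdot(q_k-q_*).$$

By Lemma 1, this is continuous in $(\omega,\delta)$.

We claim that $F_\omega$ is not affine for any $\omega$. Otherwise Eq.(11) gives $F_\omega(\delta)=\sum_{k=0}^2a_k\cdot\delta_k$ with $|a_k|\le2c_0$. Restrict this identity to the patterns that produce the paths $x_*,x,y,x_*,x_*,\dots$, and apply $D$. We get $a_1\cdot D\mathsf p\equiv e^{i\omega}u\cdot D\mathsf q$. Lemma 2(c) then gives $1\le\varepsilon_0(1+2c_0)<1$, which is false.

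Fix $\omega_0$. A continuous function that preserves midpoints is affine. Hence there are patterns $\bar\delta,\delta^\circ$ and $\kappa_0>0$ such that

$$\kappa(\omega):=\tfrac12F_\omega(\bar\delta+\delta^\circ)+\tfrac12F_\omega(\bar\delta-\delta^\circ)-F_\omega(\bar\delta)$$

satisfies $|\kappa(\omega)|\ge\kappa_0$ on a neighborhood of $\omega_0$. By compactness of the circle, it suffices to bound $f$ from below on this neighborhood. Fix $\omega$ in it. All bounds below are uniform in $\omega$.

**Step 3: two changes of measure.** We will choose a large integer $L$, then a small $\varepsilon>0$, and then a small $a>0$. Finally, $n\to\infty$ through multiples of $L$. Constants in $O(\cdot)$ do not depend on these four parameters.

Divide $[0,n)$ into blocks $[bL,(b+1)L)$. Some quadrant of the circle contains at least a quarter of the numbers $e^{i\omega bL}$. So there is a set $\mathcal B$ of blocks with

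$$\Big|\sum_{b\in\mathcal B}e^{i\omega bL}\Big|\ge\frac n{6L}. \tag{19}$$

Let $\delta^-$ be the sequence with the pattern $\bar\delta$ at the start of every block. Obtain $\delta^+$ from it by adding $\pm\delta^\circ$ in each block of $\mathcal B$, with independent fair signs.

Draw $(x_{\le0},z)$ from the law of $(x_{\le0},p_{[0,n)})$ under $\nu$. By Lemma 4(a), given $x_{\le0}$, the vector $z$ is Gaussian, with a deterministic $n\times n$ covariance $\Gamma$ in each coordinate. We have $\det\Gamma\ge\sigma_*^{2n}$ and $\operatorname{tr}\Gamma\le\bar cn$. Hence the fraction of its eigenvalues below $a$ is at most

$$\theta=\frac{\bar c-\log\sigma_*^2}{\log(1/a)}.$$

Let $\Pi$ project onto the eigenspaces with eigenvalue at least $a$, acting on each coordinate.

Independently, let $\chi_k$ be i.i.d., equal to $1-L^3$ with probability $L^{-3}$ and to $1$ otherwise. Then $\mathbb E\chi_k=0$ and $\mathbb E|\chi_k-1|=1$. Define new inputs by

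$$t_k=p_*+\delta_k^--(1-\varepsilon)z_k,\qquad w^\pm_k=\chi_kt_k+\delta^\pm_k-\delta^-_k,\qquad p^\pm=z+\Pi w^\pm.$$

Equivalently, $p^\pm_k=p_*+\delta_k^\pm+e_k^\pm$, with errors

$$e^\pm_k=\varepsilon z_k+(\chi_k-1)t_k-((I-\Pi)w^\pm)_k. \tag{20}$$

The variables $\chi_k$ and the signs are independent and centered. So $\mathbb E[w^\pm(w^\pm)^\top]\preceq c_LI$, with $c_L$ independent of $\varepsilon,a,n$. Therefore

$$\mathbb E|(I-\Pi)w^\pm|^2\le c_L\theta dn. \tag{21}$$

Let $\nu^\pm$ be obtained from $\nu$ by replacing the conditional law of $p_{[0,n)}$ given $x_{\le0}$ with that of $p^\pm$. We keep the law of $x_{\le0}$ and the conditional law of the later path given $x_{\le n}$.

Given the past, $\chi$ and the signs, the map $z\mapsto p^\pm$ is affine with linear part $I+\Pi E$, where $E=-(1-\varepsilon)\operatorname{diag}(\chi)$ acts on each coordinate. Since $E\succeq-(1-\varepsilon)I$,

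$$\det(I+\Pi E)=\det(I+\Pi E\Pi)\ge\varepsilon^{dn}.$$

The formula for the divergence between Gaussian laws and the convexity of KL give

$$\mathrm{KL}(\nu^\pm\|\nu)\le\mathbb E\Big[\tfrac12|\Gamma^{-1/2}\Pi w^\pm|^2+\operatorname{tr}(\Pi E)-\log\det(I+\Pi E)\Big]\le dn\Big(\frac{c_L}{2a}+\log\frac1\varepsilon\Big). \tag{22}$$

Here we used $\mathbb E\operatorname{tr}(\Pi E)=0$.

**Step 4: the outputs follow the patterns.** Let $x^\pm,q^\pm$ be generated by $p^\pm$ from the common point $x_0$. In this step, $o(1)$ tends to zero as $L\to\infty$, uniformly in $b$ and $n$. Only three patterns occur.

Suppose that a path starts block $b-1$ within distance $L^2$ of $x_*$ and has no errors in blocks $b-1$ and $b$. By Lemma 1(c), it starts block $b$ within distance $\rho^{L-3}(L^2+O(1))=o(1)$ of $x_*$. Each output in block $b$ is continuous in this starting point. By Lemma 1(a) and (c), $|q_{bL+j}-q_*|=O(\rho^j)$ for $j<L$. Dominated convergence gives

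$$\sum_{k\in\text{block }b}e^{i\omega k}\,u\cdot(q_k-q_*)=e^{i\omega bL}F_\omega(\text{pattern of block }b)+o(1). \tag{23}$$

Since $\Phi$ is Lipschitz, there is $\varepsilon_L>0$ such that Eq.(23) remains true when the errors in these two blocks are at most $\varepsilon_L$. Call a block $b\ge1$ *good* if both paths satisfy this error bound and the condition on the starting point.

For small $\varepsilon$ and $a$, the expected number of other blocks is at most $1+O(n/L^3)$, for three reasons.

* The probability that some $\chi_k\ne1$ in two given blocks is at most $2L^{-2}$.
* By Markov's inequality and Eq.(21), the first and third terms of Eq.(20) spoil an arbitrarily small expected fraction of the blocks.
* The first two terms of Eq.(20) have expected norm $O(1)$ at each time. Lemma 1(c) and Eq.(21) therefore give
$$\sum_b\mathbb E|x^\pm_{bL}-x_*|=O(n/L)+O(n\sqrt{c_L\theta})=O(n/L).$$
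So the expected number of starting points beyond distance $L^2$ is $O(n/L^3)$.

We must also bound the contribution of these blocks. The two inputs differ by $\Pi(\delta^+-\delta^-)$. This is a bounded sequence plus a sequence with expected squared norm $O(\theta n)$. By Lemma 1(a) and (b),

$$|q^+_k-q^-_k|\le O(1)+y_k,\qquad y_k\ge0,\qquad \sum_{k<n}\mathbb Ey_k=O(n\sqrt\theta).$$

Apart from the $y_k$, each block that is not good contributes an error $O(L)$ to the difference of the two versions of Eq.(23). Sum over the blocks and average over the signs. This gives

$$\Big|\,\mathbb E\sum_{k=0}^{n-1}e^{i\omega k}u\cdot(q_k^+-q_k^-)-\kappa(\omega)\sum_{b\in\mathcal B}e^{i\omega bL}\Big|\le\frac nL\,o(1)+O\Big(\frac n{L^2}+L+n\sqrt\theta\Big).$$

Now fix $L$, $\varepsilon$ and $a$, in that order. By Eq.(19), we can do so in such a way that, for all large $n$,

$$\Big|\,\mathbb E\sum_{k=0}^{n-1}e^{i\omega k}u\cdot(q_k^+-q_k^-)\Big|\ge\frac{\kappa_0n}{12L}. \tag{24}$$

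**Step 5: conclusion.** Put $Z_n=\sum_{k=0}^{n-1}e^{i\omega k}u\cdot(h*\xi')_k$. Under $\nu$, this is a centered Gaussian variable. The quantity $n^{-1}\mathbb E_\nu|Z_n|^2$ is a Fejér mean of $f$, so it converges to $f(\omega)$ for almost every $\omega$.

Eq.(18) also holds under $\nu^\pm\ll\nu$. Its term $s'$ is a function of $x_{\le0}$, so it has the same mean under $\nu^+$ and $\nu^-$. The left side of Eq.(24) therefore equals $|\mathbb E_{\nu^+}Z_n-\mathbb E_{\nu^-}Z_n|$. By Eqs.(4) and (22),

$$f(\omega)\ge\Big(\frac{\kappa_0}{12L}\Big)^2\Big[8d\Big(\frac{c_L}{2a}+\log\frac1\varepsilon\Big)\Big]^{-1}$$

for almost every $\omega$ in the chosen neighborhood. ∎

## F. Proof of Theorem 3

### F.1. The limiting noise is white

**Lemma 6.** *For $\Lambda$-almost every $\nu$, the inputs $p_k$ are i.i.d. $\mathcal N(0,TI)$ for some $T>0$.*

*Proof.* By Lemma 5, under $G$ the law of $p_I$ given the other inputs is a nondegenerate Gaussian, for every finite interval $I$. Conditioning on more variables restricts the precision matrix. So these precision matrices are restrictions of a single kernel $K(k,l)$. Under $G'$, the kernel is $K(k+1,l+1)$. Lemma 4(d) shows that the two agree. Thus we can write $K(k,l)=K_{|k-l|}$.

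Fix $I=[i,j)$. We compute the law of $x_{(i,j)}$ given all other positions in two ways.

By Lemma 4(a), given $(x_{\le i},p_{\ge j})$, the vector $p_I$ has density proportional to

$$\exp\Big(-\frac12\sum_{k,l\in I}K_{|k-l|}\,p_k\cdot p_l+\sum_{k\in I}b_k\cdot p_k\Big),$$

where $b$ depends only on the inputs outside $I$. Change variables to $x_{(i,j]}$, which introduces the factor $\prod_{k\in I}|\det\partial_y\mathsf p(x_k,x_{k+1})|$. Then condition on $x_j$. The conditioning variables now generate exactly the $\sigma$-field of the positions outside $(i,j)$.

By Lemma 4(b), we may instead condition first on $(x_{\ge j},q_{<i})$ and then on $x_i$. This gives the same expression in $q$, with some coefficients $b'$, and the factor $\prod_{k\in I}|\det\partial_x\mathsf q(x_k,x_{k+1})|$.

The two Jacobian factors agree by Eq.(3). Both densities are positive and continuous. Hence, for almost every exterior configuration,

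$$\frac12\sum_{k,l\in I}K_{|k-l|}\,(q_k\cdot q_l-p_k\cdot p_l)+\sum_{k\in I}(b_k\cdot p_k-b_k'\cdot q_k) \tag{25}$$

is constant as a function of $x_{(i,j)}$ on the whole space.

Take $l\ge k+2$, with $x_k,x_{k+1},x_l,x_{l+1}$ interior to the interval. Only the terms indexed by $\{k,l\}$ depend on all four variables. Differentiating once in each of them, in the direction $v$, gives

$$K_{l-k}\big[D\mathsf q(x_k,x_{k+1})\cdot D\mathsf q(x_l,x_{l+1})-D\mathsf p(x_k,x_{k+1})\cdot D\mathsf p(x_l,x_{l+1})\big]=0.$$

Set both pairs equal to the point in Lemma 2(a). It follows that $K_t=0$ for all $t\ge2$.

Among the remaining terms, only those indexed by $\{k,k+1\}$ depend on all of $x_k,x_{k+1},x_{k+2}$. Lemma 2(b) gives $K_1=0$. Write $K_0=1/T$. By Eq.(2), the quadratic part of Eq.(25) now depends only on $x_i$ and $x_j$.

It remains to exclude a predictable component of the noise. Take $I=[k-1,k+2)$, and put $m_k=Tb_k$ and $m'_k=Tb'_k$. These are the conditional means of $p_k$ and $q_k$ in the two Gaussian descriptions. Hence

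$$\mathbb E|p_k|^2=dT+\mathbb E|m_k|^2,\qquad \mathbb E|q_k|^2=dT+\mathbb E|m'_k|^2.$$

Differentiating Eq.(25) in $x_k$ and $x_{k+1}$ gives $m_k\cdot D\mathsf p\equiv m_k'\cdot D\mathsf q$ almost surely. The vector $m_k$ has i.i.d. centered coordinates. So Lemma 2(c) yields

$$\frac1d\,\mathbb E|m_k|^2=\mathbb E(u\cdot m_k)^2\le\frac1{8d}\big(\mathbb E|m_k|^2+\mathbb E|m_k'|^2\big).$$

Therefore

$$6\,\mathbb E|m_k|^2\le\mathbb E|q_k|^2-\mathbb E|p_k|^2=2\,\mathbb E[U(x_k)-U(x_{k+1})].$$

The right side integrates to zero against $\Lambda$. Thus, for almost every $\nu$, we have $m_k=0$ for all $k$. Since the precision is diagonal, each $p_k$ has law $\mathcal N(0,TI)$ given all the other inputs. ∎

### F.2. Identification of the limit

By Lemmas 4(a) and 6, under almost every $\nu$ the positions form a two-sided HMC chain at temperature $T$. Its transition density is positive and continuous, and it preserves $\pi_{1/T}$.

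By Doob's ergodic theorem, the chain converges to $\pi_{1/T}$ in total variation from every starting point. The distance is continuous in that point and nonincreasing in time. So the convergence is uniform on compact sets, by Dini's theorem. The marginals of $\nu$ are tight. Starting from time $-n$ and letting $n\to\infty$ shows that every marginal is $\pi_{1/T}$. Thus $\nu=\nu^{1/T}$.

In the rescaled version, $T=C(k,k)=1/\beta$. In the isolated version, uniform integrability lets us pass to the limit in Eq.(16). This gives $\mathbb E_{\pi_{1/T}}U+dT=\mathcal E$, so $T=1/\beta$ by Eq.(6). We have proved that $\Lambda=\delta_{\nu^\beta}$.

Every weak limit of $n^{-1}\sum_{k=1}^n\delta_{\nu_k}$ is a shift-invariant probability measure on $\Omega$. Hence these averages converge to $\delta_{\nu^\beta}$. Equivalently, $\nu_k\to\nu^\beta$ along a set $\mathcal K$ of density one. Uniform integrability upgrades the convergence of $\mathrm{law}(x_k)$ to convergence in $W_2$. Theorem 1 completes the proof. ∎

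## G. Proof of Theorem 4

After a translation, $U(x)=\frac12x^\top Wx$ with $W\succ0$. In the coordinates $(W^{1/2}X,P,R)$, one step of the isolated dynamics is an orthogonal matrix $A$ of size $3dN$. Let $\Pi$ project onto the position coordinates.

Choose the initial law $\mathcal N(0,I+\Pi)$. Then $\mathcal E=2d$ and $1/\beta=4/3$. With the Frobenius inner product,

$$\frac2{dN}\sum_i\mathbb EU(X_k^{(i)})=1+\phi^N_k,\qquad \phi^N_k=\frac{\mathbb E\langle\Pi,A^k\Pi A^{-k}\rangle}{dN}\in[0,1].$$

By Theorem 1 and energy conservation, $\phi_k^N\to\phi_k:=2\,\mathbb EU(x_k)/d-1$. Convergence to $\pi_\beta$ along a set of density one would give $\phi_k\to1/3$ along that set.

Put $c=d^{-1}\operatorname{tr}\cos(\tau W^{1/2})>0$. Since $\mathbb EO=0$, we have $\langle\Pi,A\rangle=\mathbb E\operatorname{tr}A=dNc$.

Let $\bar\Pi=n^{-1}\sum_{k=0}^{n-1}A^k\Pi A^{-k}$. The matrix $\bar\Pi-I/3$ is orthogonal to $I$, and its inner product with $A$ has mean $2dNc/3$. Since $\|A\|_F^2=3dN$, the Cauchy–Schwarz and Jensen inequalities give

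$$\frac1{n^2}\sum_{k,l=0}^{n-1}\phi^N_{|k-l|}=\frac{\mathbb E\|\bar\Pi\|_F^2}{dN}\ge\frac13+\frac{4c^2}{27}.$$

Let $N\to\infty$ and then $n\to\infty$. If $\phi_k\to1/3$ along a set of density one, the left side tends to $1/3$. This is a contradiction. ∎
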